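# Sharp Limits of Mini-Batch Evidence Estimation with Latent Variables Shared on a Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

When each observation has its own latent variable, multilevel Monte Carlo (MLMC) estimates the model evidence per observation to root mean squared error $\varepsilon$ at cost $O(\varepsilon^{-2})$, under moment conditions and whatever the size of the data set. We determine how much of this guarantee survives when neighboring observations on a $d$-dimensional lattice share latent variables. For models with bounded log-likelihood, the worst-case number of observations that must be read from a large data set has order $\varepsilon^{-2}$ for $d=1$, $\varepsilon^{-2}\log^2(1/\varepsilon)$ for $d=2$, and $\varepsilon^{-d}$ for $d\ge3$. An MLMC estimator over blocks attains these orders, with arithmetic not counted. The lower bounds apply to all adaptive algorithms, lose no logarithmic factor, and hold for one fixed finite-state latent model in each dimension. Thus all three regimes of the MLMC complexity theorem, including the squared logarithm, are optimal for this problem.

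## 1 INTRODUCTION

Empirical Bayes methods fit a latent variable model by maximizing its evidence. For large data sets, the evidence is estimated from mini-batches. Ishikawa and Goda (2021) showed that MLMC does this at the canonical cost $O(\varepsilon^{-2})$, under moment conditions on the importance weights. A randomized version of their estimator is unbiased, with finite variance and finite expected cost. They obtained the same conclusions for the gradient when the score is bounded.

Their analysis needs the evidence to be a sum over observations, which holds because no latent variable is shared. Their Gaussian process experiment uses a conditional independence approximation that restores this structure. Time series, images and spatial data usually lack it, and the subsampling of spatial data has been singled out as an open challenge (Nemeth and Fearnhead, 2021).

We study a minimal relaxation. The latent variables remain independent, but each observation also depends on the latent variables at adjacent lattice sites. We assume a bounded log-likelihood, so heavy-tailed weights play no role. We make no mixing assumption on the posterior.

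Measured by the number of observations read on worst-case data, the canonical rate survives in dimension one. It fails by a factor of order exactly $\log^2(1/\varepsilon)$ in dimension two, and by a factor of order exactly $\varepsilon^{2-d}$ in higher dimensions. For $d\ge2$, estimating the gradient to constant accuracy can require half of the data set.

The upper bound is a short application of MLMC. Our contribution is the lower bound. Its most delicate case is the plane, where a single data set must be hard at logarithmically many length scales at once, although each latent variable holds only a bounded number of bits.

## 2 BACKGROUND

### 2.1 Problem Settings

Let $\Lambda=\{1,\dots,n\}^d$, where $n$ is a power of two, and let $N=n^d$. Write $S(v)=\{v,v+e_1,\dots,v+e_d\}$. The data generating process is
$$
z_u\overset{\text{i.i.d.}}{\sim}p(z),\qquad x_v\mid z\sim p(x\mid z_{S(v)})\quad\text{independently for }v\in\Lambda. \tag{1}
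$$
Replacing $S(v)$ by $\{v\}$ gives the setting of Ishikawa and Goda (2021). We assume throughout that
$$
|\log p(x\mid z_{S(v)})|\le b \tag{2}
$$
for a constant $b\ge1$. With the prior as proposal, the normalized importance weight of a single observation then lies in $[e^{-2b},e^{2b}]$.

For $B\subset\Lambda$, let $\mathcal L(B)=\log p(x_B)$ be the evidence of the observations in $B$. The target is $\mathcal L(\Lambda)/N$.

An algorithm knows the model, may randomize, and reads observations adaptively. Its *cost* is the expected number of observations read. It has *accuracy* $\varepsilon$ if its root mean squared error is at most $\varepsilon$ on every data set. Arithmetic is free, so our lower bounds also apply when likelihood evaluations or running time are counted.

### 2.2 Single-Level Estimation

A direct approach tiles $\Lambda$ by cubes, samples some of them, and averages $\mathcal L(B)/|B|$. Cubes of side $O(1/\varepsilon)$ control the bias, and $O(\varepsilon^{-2})$ of them control the variance. The cost is $O(\varepsilon^{-2-d})$. This is the counterpart of nested Monte Carlo in our setting.

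### 2.3 Related Methods

Later work on debiasing (Chopin et al., 2024; Deligiannidis et al., 2024) and lower bounds for importance sampling (Block and Shetty, 2026) concern the latent integral rather than dependence between observations. For time series, Aicher et al. (2019) control the bias of subsampled gradients through forgetting.

Approximating a log-partition function by cutting a lattice into blocks is well established (Jung and Shah, 2006), as is sampling the resulting pieces (Hassidim et al., 2009). Query lower bounds are known for constraint systems on expanders (Bogdanov et al., 2002) and for dense Ising models (Jain et al., 2017). On grids, Cáceres et al. (2026) prove conditional lower bounds on running time, which do not bound the number of queries. Multiscale lower bounds with logarithmic factors also occur for nested expectations; see Nguyen (2026) and the references there. For model (1), we know of no published lower bound beyond the elementary $\Omega(\varepsilon^{-2})$.

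## 3 PROPOSED ALGORITHM

Ishikawa and Goda compare a sample of latent draws with its two halves. We compare a block of observations with its sub-blocks.

A dyadic cube $B$ of side $2^\ell$, $\ell\ge1$, has $2^d$ children. Define
$$
\Delta(B)=\mathcal L(B)-\sum_{B'\text{ child of }B}\mathcal L(B'),\qquad \Delta(\{v\})=\mathcal L(\{v\}).
$$
If $B_\ell$ is a uniformly chosen dyadic cube of side $2^\ell$, then
$$
\frac{\mathcal L(\Lambda)}N=\sum_{\ell=0}^{\log_2n}\mathbb E\,\frac{\Delta(B_\ell)}{|B_\ell|}. \tag{3}
$$

> **Algorithm 1** (block MLMC)
> 1. Set $\ell_*=\min\{\log_2n,\lceil\log_2(4db/\varepsilon)\rceil\}$ and $\Sigma=\sum_{\ell\le\ell_*}2^{\ell(d-2)/2}$.
> 2. For each $\ell\le\ell_*$, average $\Delta(B)/|B|$ over $M_\ell=\lceil8d^2b^2\varepsilon^{-2}\Sigma\,2^{-\ell(d+2)/2}\rceil$ independent copies of $B_\ell$.
> 3. Return the sum of these averages.

The correction $\Delta(B)$ is a surface effect. In the notation of Giles (2015), the bias, variance and cost exponents are therefore $1$, $2$ and $d$.

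## 4 THEORETICAL RESULTS

Write
$$
R_d(\varepsilon)=\begin{cases}\varepsilon^{-2},&d=1,\\ \varepsilon^{-2}\log^2(1/\varepsilon),&d=2,\\ \varepsilon^{-d},&d\ge3.\end{cases}
$$
All proofs are in the appendices.

**Theorem 1.** *Under (1) and (2), for $\varepsilon<1/e$, Algorithm 1 has accuracy $\varepsilon$ and cost at most $C R_d(\varepsilon)$, where $C$ depends only on $d$ and $b$.*

Our main result is that no algorithm improves on this order.

**Theorem 2.** *For each $d\ge1$, there are a model satisfying (1) and (2), with finitely many latent states, and constants $c,\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$ and $n\ge\varepsilon^{-2}$, every algorithm with accuracy $\varepsilon$ has cost at least $cR_d(\varepsilon)$ on some data set.*

The model depends on neither $\varepsilon$ nor $n$.

**Remark 1.** An unbiased estimator whose variance and cost are bounded uniformly in $n$ and the data exists for all models satisfying (1) and (2) if and only if $d=1$. For $d=1$, follow Rhee and Glynn (2015): choose one level in (3) with probability proportional to $2^{-3\ell/2}$, and divide its correction by that probability. By (5) below, the cost and the second moment are both $O(\sum_\ell2^{-\ell/2})$. For $d\ge2$, averaging such an estimator would contradict Theorem 2.

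The gradient behaves worse, for the elementary reason that one observation can influence the entire posterior.

**Theorem 3.** *For each $d\ge2$, the prior of the model in Theorem 2 belongs to a one-parameter family $p_\theta$, at $\theta=0$, with bounded score and the following property. Estimating $N^{-1}\partial_\theta\mathcal L(\Lambda)$ at $\theta=0$ with accuracy $2^{-d-4}$ costs at least $N/2$ on some data set.*

**Remark 2.** The hard data sets are not typical samples from the model, and our constants are very large. Theorem 1 does not bound the work needed to compute the block evidences.

## 5 THE HARD MODEL

Let $z_u$ be uniform on $\mathcal Z=\{-1,1\}^q$. We call its coordinates *spins*. An observation is a vector $x\in[-b/2,b/2]^{\mathcal Z^{d+1}}$, with density
$$
p(x\mid z_{S(v)})\propto\exp\{x(z_{S(v)})\} \tag{4}
$$
relative to the uniform distribution. The normalizing constant does not depend on $z$, and (2) holds. The constants $q$ and $b$ will be chosen large, depending only on $d$.

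An observation can thus prescribe any bounded local interaction between spins. The proof of Theorem 2 uses this freedom in three steps.

1. **Reliable bits.** A thin chain of spins forgets its state quickly when $b$ is fixed. We store each logical bit in a wide Ising tube instead.
2. **Hidden inputs.** A tube of width $W$ receives its input through $W^2$ scattered weak fields whose signs sum to $\pm W$. Learning that input requires a constant fraction of the tube's area, so widening the tubes loses nothing in the lower bound.
3. **Many scales.** In the plane, separate wiring for each scale would use too much space. We make all scales share one error-correcting description of the inputs. A geometric inequality shows that the gain from falsifying this description, summed over all scales, is at most a constant times the length of the inconsistencies created.

## 6 CONCLUSIONS

For lattice models with bounded log-likelihood, block MLMC reads the optimal number of observations in the worst case, up to a constant factor. The canonical rate, and debiasing at bounded variance and cost, extend to dimension one and no further. It remains to find natural conditions on the data, weaker than posterior mixing, that restore these properties in the plane.

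---

# Appendix

## A PROOF OF THEOREM 1

Let $B$ have side $2^\ell\ge2$. Let $F$ consist of the sites $v\in B$ for which $S(v)$ meets two children of $B$. Then $|F|\le d2^{\ell(d-1)}$.

Outside $F$, observations in different children depend on disjoint sets of latent variables. Hence $\mathcal L(B\setminus F)=\sum_{B'}\mathcal L(B'\setminus F)$. By (2), deleting one observation changes an evidence by at most $b$. Therefore
$$
|\Delta(B)|/|B|\le2db\,2^{-\ell}, \tag{5}
$$
which also holds for $\ell=0$.

The bias of Algorithm 1 is thus at most $\varepsilon/2$, and its variance is at most $\sum_\ell4d^2b^24^{-\ell}/M_\ell\le\varepsilon^2/2$. Its cost is at most
$$
\sum_\ell M_\ell2^{\ell d}\le2^{d\ell_*+1}+8d^2b^2\varepsilon^{-2}\Sigma^2=O(R_d(\varepsilon)).\qquad\square
$$

## B AUXILIARY RESULTS

The first lemma adds up the costs of learning different scales.

**Lemma 1.** *Let $\theta_j$, indexed by a finite interval of integers, be independent and uniform on $[0,1]$. Independently in each of several regions, draw independent $\xi_j\sim\mathrm{Bernoulli}(\theta_j)$, and then a string of bits whose law depends only on $\xi$. Some positions, chosen independently of these variables, are shown for free.*

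*Let $n_j>0$ satisfy $n_{j+1}\ge2n_j$. Suppose that, in every region, the free bits together with any fixed set of fewer than $n_j$ other bits have a law that does not depend on $(\xi_i)_{i\ge j}$. If an algorithm estimates $\sum_jc_j\theta_j$ with mean squared error $v$, using $Q$ bit queries on average, then*
$$
Q+\sum_jn_j\ge\frac1{13v}\Big(\sum_j|c_j|\sqrt{n_j}\Big)^2.
$$

*Proof.* Condition on the free positions and on the algorithm's randomness. Let $M_j$ count the regions that receive at least $n_j$ queries. When the algorithm stops, reveal $\xi_j$ in those regions, and let $S_j$ be the number of ones revealed.

By hypothesis, the probability of this extended transcript is $\prod_j\theta_j^{S_j}(1-\theta_j)^{M_j-S_j}$ times a factor independent of $\theta$. The posterior is therefore a product of beta distributions. The posterior variance of $\theta_j$ equals the posterior mean of $\theta_j(1-\theta_j)$ divided by $M_j+2$. Since $\mathbb E\sqrt{\theta_j(1-\theta_j)}=\pi/8$, Cauchy–Schwarz gives
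$$
v\ge\sum_jc_j^2\,\mathbb E\frac{\theta_j(1-\theta_j)}{M_j+2}\ge\frac{\pi^2}{64}\sum_j\frac{c_j^2}{\mathbb EM_j+2}.
$$
Geometric growth of $n_j$ gives $\sum_jn_j\mathbb EM_j\le2Q$. A second application of Cauchy–Schwarz finishes the proof, as $128/\pi^2<13$. $\square$

Call a binary vector *balanced* if between one third and two thirds of its entries are ones. The next lemma is a variant of the construction of Bogdanov et al. (2002).

**Lemma 2.** *There is $\delta>0$ such that the following holds for all large $m$. For any set of at most $2^{m/100}$ balanced vectors in $\mathbb F_2^m$, there is a matrix $H$ with $m$ rows, each containing at most three ones, such that:*

1. *any at most $\delta m$ rows are linearly independent;*
2. *each given vector is at Hamming distance at least $m/6$ from $\operatorname{Im}H$.*

*Proof.* Use $m'=\lfloor m/100\rfloor$ columns. Let each row independently be the sum of three independent uniform unit vectors.

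If $t$ rows sum to zero, their $3t$ indices can be matched in equal pairs. This has probability at most $(3t/m')^{3t/2}$. The first property therefore fails with probability at most $\sum_{1\le t\le\delta m}(C\sqrt{t/m})^t$, which is $o(1)$ for small $\delta$.

For fixed $a$, the entries of $Ha$ are i.i.d. Its expected distance from a balanced vector is thus at least $m/3$. By Hoeffding's inequality, the second property fails with probability at most $2^{m/50}e^{-m/18}=o(1)$. $\square$

We next prove the geometric inequality. The *core* of a dyadic square of side $s\ge8$ is its central square of side $s/2$.

**Lemma 3.** *Partition a $2^J\times2^J$ grid into classes, and let $E$ be the number of adjacent pairs lying in different classes. Call a class $A$ sparse in a square $B$ if $|A\cap B|\le|B|/32$. Then*
$$
\sum_B\ \sum_{A\text{ sparse in }B}\frac{|A\cap\operatorname{core}B|}{\operatorname{side}B}\le2E,
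$$
*where $B$ ranges over all dyadic squares of side at least $8$.*

*Proof.* A *run* is a maximal horizontal or vertical segment within one class. Let $h(u)$ be the length of the shorter of the two runs through $u$.

Fix $B$ of side $s$ and a class $A$ sparse in it. Call $u\in A\cap B$ *thin* if $h(u)\le s/4$. Call a row or column of $B$ *heavy* if it contains at least $s/4$ points of $A$. There are at most $s/8$ heavy columns.

Consider a row of $B$ that meets the core. A non-thin point of $A$ in this row lies in a heavy column. Indeed, its vertical run either stays in $B$ and is longer than $s/4$, or covers at least $s/4$ points before leaving $B$. So the row contains at most $s/8$ non-thin points of $A$.

If one of these lies in the core, the same argument shows that the row is heavy. The row then contains at least $s/8$ thin points. It follows that $|A\cap\operatorname{core}B|$ is at most twice the number of thin points of $A\cap B$.

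The sum in the lemma is therefore at most
$$
\sum_u\ \sum_{j:\,4h(u)\le2^j\le2^J}\frac2{2^j}\le\sum_{u:\,h(u)<2^J}\frac1{h(u)}.
$$
The last sum is at most the number of runs shorter than $2^J$. Each such run ends at a pair counted by $E$, and each pair ends two runs. $\square$

Finally, we use the following form of the PCP theorem.

**Assignment testers (Dinur, 2007).** *There are constants $D_0$ and $\rho>0$ with the following property. Let a Boolean circuit accept a nonempty set $\mathcal A\subset\{0,1\}^k$. There is a list of constraints, of length polynomial in the circuit size, each involving at most $D_0$ input or auxiliary bits, such that:*

- *every input in $\mathcal A$ extends to an assignment satisfying all constraints;*
- *for every input $w$, every extension violates at least a fraction $\rho\operatorname{dist}(w,\mathcal A)/k$ of them.*

Here Dinur's constant-size alphabet has been written in binary.

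## C WRITING A CONSTRAINT SYSTEM INTO THE DATA

### C.1 Reliable Bits

The Ising weight of a spin configuration on a graph is $\exp(K\sum_{uv}\sigma_u\sigma_v)$, where the sum is over edges. Griffiths' inequalities (Griffiths, 1967) say that adding edges increases correlations, and that $\langle\sigma_u\sigma_v\rangle\ge\langle\sigma_u\sigma_w\rangle\langle\sigma_w\sigma_v\rangle$.

We also use the classical Peierls estimate. For large $K$, in any square grid with free boundary,
$$
\langle\sigma_u\sigma_v\rangle\ge1/2\quad\text{for all }u,v. \tag{6}
$$
To recall the argument, if $\sigma_u\ne\sigma_v$, then all edges of some minimal cut between $u$ and $v$ disagree. For a given cut with $k$ edges, flipping one side shows that this has probability at most $e^{-2Kk}$. The cut is a dual path or cycle passing within distance $2k$ of $u$ or $v$. This is clear if $k$ is at least the side of the grid; otherwise one side of the cut meets at most $k$ rows and $k$ columns. There are thus $O(k^26^k)$ such cuts, and summing over $k$ gives (6).

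A *tube* is an Ising model on $\mathbb Z_\ell\times\mathbb Z_W$, with $\ell$ columns and $W$ rows. The next lemma says that a tube acts as a single bit $a$.

**Lemma 4.** *For every $B\ge1$ there is $K$ such that, for all large $W$, there are numbers $h_v\in(0,1/2]$, depending only on the row of $v$, with the following property.*

*Let $W\le\ell\le e^W$. Let $v_1,\dots,v_k$, with $k\ge1$, be vertices in cyclic order whose columns are at least $W$ apart. Let $s_i\in\{-1,1\}$ have sum at most $BW$ in absolute value on every cyclic interval. Then*
$$
\sum_\sigma e^{K\sum_{uv}\sigma_u\sigma_v}\prod_i(1+h_{v_i}s_i\sigma_{v_i})
\quad\text{and}\quad
\lambda_1^\ell\sum_{a=\pm1}\prod_i\Big(1+\frac{as_i}4\Big)
$$
*are within a factor $2$ of each other. Here $\lambda_1$ depends only on $K$ and $W$.*

*Proof.* Consider the symmetric column-to-column transfer matrix, which has order $2^W$. For $K$ above the critical coupling, Kaufman (1949) showed that its eigenvalues are
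$$
(2\sinh2K)^{W/2}\exp\Big\{\frac12\sum_j\pm\gamma(\pi j/W)\Big\},\qquad\cosh\gamma(t)=\cosh2K\coth2K-\cos t.
$$
Here $\gamma>0$, the index $j$ runs over either the odd or the even integers in $[0,2W)$, and the number of minus signs is even.

Put $A=B+3$. Choose $K$ so large that (6) holds, $\min\gamma\ge2A$, and $\gamma$ is analytic on $|\operatorname{Im}t|\le A+2$. The logarithms of the two eigenvalues with no minus sign differ by
$$
\frac12\Big|\sum_{j=0}^{2W-1}(-1)^j\gamma(\pi j/W)\Big|=W\Big|\sum_{r\text{ odd}}\widehat\gamma(rW)\Big|=O(We^{-(A+2)W}).
$$
Let $\lambda_1$ be the largest eigenvalue. All eigenvalues other than these two are at most $e^{-2A}\lambda_1$.

Let $T$ be the transfer matrix divided by $\lambda_1$. Let $\Pi$ be the projection onto its two leading unit eigenvectors $\varphi_1,\varphi_2$. For large $W$,
$$
\|T^t-\Pi\|\le e^{-AW}\qquad(W-1\le t\le e^W). \tag{7}
$$

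By Perron–Frobenius and the gap above, both leading eigenvalues are simple. So each $\varphi_i$ is even or odd under the global spin flip. If $\sigma_j$ denotes multiplication by the spin in row $j$, it follows that $\langle\varphi_i,\sigma_j\varphi_i\rangle=0$.

Put $\mu_j=\langle\varphi_1,\sigma_j\varphi_2\rangle$. On the infinitely long tube, Griffiths' inequality, (6) and (7) give
$$
\tfrac12\le\langle\varphi_1,\sigma_jT^{W-1}\sigma_{j'}\varphi_1\rangle\le\mu_j\mu_{j'}+e^{-AW}.
$$
We may thus choose the sign of $\varphi_2$ so that every $\mu_j\ge1/2$. Set $h_v=1/(4\mu_j)$ for $v$ in row $j$.

Let $D_i$ be multiplication by $1+h_{v_i}s_i\sigma_{v_i}$. Then $\Pi D_i\Pi$ acts on $\varphi_1+a\varphi_2$ as multiplication by $1+as_i/4$, for $a=\pm1$.

The first quantity in the lemma is $\lambda_1^\ell\operatorname{tr}\prod_i(T^{t_i}D_i)$, where the $t_i$ are the column gaps. Substitute $T^{t_i}=\Pi+(T^{t_i}-\Pi)$ and expand. The term containing no error factor gives the second quantity. Write $\chi=\sqrt{15/16}$, so that
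$$
1+as/4=\chi\,(5/3)^{as/2}. \tag{8}
$$
The trace of the main term is then at least $\chi^k$.

A term with $f\ge1$ error factors splits cyclically into $f$ blocks $D_i\Pi D_{i+1}\cdots\Pi D_{i'}$. The outer factors of a block have norm at most $3/2$. By (8) and the interval condition, a block containing $r$ of the $D_i$ has norm at most $3\chi^re^{BW}$. By (7), the total relative error is at most
$$
2^W\big[(1+3e^{(B-A)W})^k-1\big].
$$
This tends to zero, because $k\le e^W$ and $A-B=3$. $\square$

### C.2 Hidden Inputs

From now on, $L$ is a large power of two and $W=2\lceil L^{1/10}\rceil$. Consider arrays with $L/4$ columns, $W$ rows, and entries in $\{-1,0,1\}$. Call the nonzero entries *charges*.

**Lemma 5.** *For every $\eta>0$ there are $B_0,c>0$ such that, for large $L$, there are distributions $\nu_+,\nu_-$ on these arrays with the following properties.*

1. *Under $\nu_\pm$ there are $W^2$ charges, in columns at least $W$ apart. They sum to $\pm W$, and every interval of them has sum at most $B_0W$ in absolute value.*
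2. *Adaptive queries to the array can be simulated exactly as follows. A coin independent of the sign declares the sign exposed with probability at most $\eta$. If it is not exposed, the first $\lfloor cLW\rfloor$ queries are answered without using the sign.*

*Proof.* Place $(W^2\pm W)/2$ positive and $(W^2\mp W)/2$ negative charges uniformly at random. The spacing condition fails with probability $O(W^5/L)$. By the maximal inequality for sampling without replacement (Serfling, 1974), the interval condition fails with probability tending to zero as $B_0\to\infty$, uniformly in $W$. Choose $B_0$ so that the total failure probability is at most $\eta/3$. Define $\nu_\pm$ by conditioning on success.

Before conditioning, the answers to any $t=\lfloor cLW\rfloor$ distinct adaptive queries are draws without replacement. The pattern of zeros has the same law for both signs. By Markov's inequality, at most $\sqrt c\,W^2$ charges are found, except with probability $4\sqrt c$.

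For each of the first $W^2/4$ charges found, the two conditional probabilities of a plus sign lie in $[1/5,4/5]$ and differ by at most $2/W$. Each such charge contributes at most $25/W^2$ to the relative entropy. By Pinsker's inequality, the two transcript laws are within total variation $\eta/3$ when $c$ is small. After conditioning they are within $\eta$, for every query strategy.

We turn this into a simulation by the coupling principle of Lanzenberger and Maurer (2020), proved here for completeness. For a history $h$ of queries and answers, let $p_\pm(h)$ be the $\nu_\pm$-probability that the array agrees with $h$. For histories of length $t$, put $V=\min(p_+,p_-)$. For shorter ones, put
$$
V(h)=\min_{\text{query}}\ \sum_{\text{answer}}V(h,\text{query},\text{answer}).
$$
Then $V\le p_\pm$. Also $1-V(\emptyset)$ is the largest total variation distance over strategies, so $V(\emptyset)\ge1-\eta$.

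Set $U(\emptyset)=V(\emptyset)$. For each possible next query, split $U(h)$ among the answers in proportion to $V$. By induction, $U\le V$.

With probability $U(\emptyset)$, answer according to the conditional probabilities of $U$, which do not involve the sign. Otherwise expose the sign and use those of $p_\pm-U$. After $t$ queries, use $\nu_\pm$ conditioned on the history. This reproduces $\nu_\pm$ exactly. $\square$

### C.3 The Encoding

A *system* $\Phi$ is a list of constraints on Boolean variables, each involving at most $D$ variables. Let $\operatorname{opt}\Phi$ be the least number of constraints violated by an assignment. Some constraints are linear equations over $\mathbb F_2$ whose right-hand sides are *secret bits*. Everything else is public.

A *cell* is a lattice cube of side $L$. A *region* is one cell if $d\ge3$, and a square array of cells if $d=2$. We say that $\Phi$ *fits* in a region if its variables and constraints are assigned to cells so that:

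- each constraint involves only variables of its own cell or of adjacent cells;
- each cell has at most $c_0L^{d-1}/W$ constraints.

**Proposition 1.** *Fix $d\ge2$, $D$ and $\eta>0$. There are constants $q,b,c_0,c_*,C>0$ such that, for large $L$, every fitting system can be encoded by random data for model (4) on its region, with the following properties.*

**(a)** *The data involve no spins outside the region. Their evidence is always*
$$
\mathcal L_0-\tau\operatorname{opt}\Phi+\mathrm{err},\qquad\tau=c_*W,
$$
*where $\mathcal L_0$ is public and $|\mathrm{err}|$ is at most $CL^{d-1}/W$ times the number of cells.*

**(b)** *Expose each secret bit independently, with a probability at most $\eta$ that does not depend on the secrets. Reading $Q$ observations adaptively, from one or several independently encoded regions, can be simulated exactly from the exposed bits and at most $CQ/(LW)$ queries to other secret bits.*

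*Proof.* **Step 1: bounded degree.** In each secret equation, replace the right-hand side $Y$ by a new variable $o$, and add the unary constraint $o=Y$.

Next apply the degree reduction of Papadimitriou and Yannakakis (1991). Give each original variable one copy per occurrence. Join these copies by equality constraints along a bounded-degree graph of edge expansion at least one, and assign those constraints to the variable's cell.

Setting all copies to their majority value does not increase the number of violations. Neither does setting $o=Y$. So the new system $\Phi'$ has the same optimum, attained with every $o=Y$. It has bounded degree, arity at most $D'=D+2$, and $O(c_0L^{d-1}/W)$ variables and constraints per cell.

**Step 2: routing.** This is a bounded-congestion version of standard cube wiring; compare de Berg et al. (2020). Put $w=\lceil W^{1/(d-1)}\rceil$ and $h=\lfloor L/(2w)\rfloor$. On the bottom face of the central cube of side $L/2$ in each cell, place a grid of $h^{d-1}$ base points with spacing $w$. Above each base point stands a vertical *pole* of length $hw$. For small $c_0$, each constraint of $\Phi'$ can have its own pole.

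Each variable receives a closed lattice walk that goes up and down the pole of each of its constraints in turn. The required connections between base points form a graph of bounded degree. We route them so that each has length $O(L)$ and $O(1)$ straight segments, and each ball of radius $w$ meets $O(1)$ segments in total.

For $d=2$, a connection leaving the $i$-th base point of a cell rises by $iw$, moves horizontally to the target's column, and then moves vertically to the target. Connections join only nearby cells, so the required bounds hold.

For $d\ge3$, split the connections into $O(1)$ partial permutations of $\{1,\dots,h\}^{d-1}$. Every permutation of this set is a product of $2d-3$ permutations that each change a single coordinate (Beneš, 1965). To see this, join each source to its target after deleting their last coordinates. This gives an $h$-regular bipartite multigraph, which has a proper edge coloring with $h$ colors. Set the last coordinate to the color, recurse within each layer, and then correct the last coordinate.

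To realize a one-coordinate permutation, send the point whose moving coordinate is $i$ up by $iw$, across, and down. Each vertical line is used at most twice, and each horizontal line at most once.

**Step 3: tubes.** Choose a closed lattice walk $\zeta:\mathbb Z_W\to\mathbb Z^d$ that stays within distance $O(w)$ of the origin, has coordinate sum in $\{0,1\}$, and visits each point $O(1)$ times. For example, snake through
$$
\Big\{\sum_{i<d}r_i(e_i-e_d):0\le r_i<w\Big\},
$$
splitting each move into a positive and then a negative unit step, and retrace the walk after $W/2$ steps.

A variable with walk $\Gamma$ becomes a tube whose vertex $(t,j)$ is a spin at the site $\Gamma(t)+\zeta(j)$. Adjacent vertices lie at adjacent sites, and all tubes stay inside the region.

Each site holds $O(1)$ spins. Indeed, only $O(1)$ straight segments pass within distance $O(w)$ of it. On each segment, the coordinate sum determines $t$ up to two choices, and then there are $O(1)$ choices of $j$.

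**Step 4: interactions.** Identify a bit $y$ with the sign $(-1)^y$. For a public constraint, put
$$
g(a)=1-\alpha\mathbf 1\{a\text{ violates it}\},\qquad\alpha=5^{-D'}/2.
$$
Expand $g(a)=\sum_I\widehat g(I)\prod_{i\in I}a_i$, and define $\psi(s)=\sum_I4^{|I|}\widehat g(I)\prod_{i\in I}s_i$. Then $1/2\le\psi\le3/2$. For uniform signs $s$,
$$
\mathbb E_s\Big[\psi(s)\prod_i(1+a_is_i/4)\Big]=g(a). \tag{9}
$$

As the constraint's tubes ascend its pole, their row-zero spins occupy the same sites. At each of the heights $W,2W,\dots,W^2$, couple these spins by the factor
$$
\mathbb E_s\Big[\psi(s)\prod_i(1+h_{v_i}s_i\sigma_{v_i})\Big].
$$

For a secret constraint $o=Y$, draw an independent array from Lemma 5 with sign $(-1)^Y$. Lay it on the first $L/4$ columns of the ascent of that pole. Each charge $s$ at a vertex $v$ contributes the factor $1+h_vs\sigma_v$.

Let $B$ be $2B_0$ plus the maximum degree of $\Phi'$, and take $K$ from Lemma 4. Each site carries $O(1)$ factors, including Ising edges, and all have bounded logarithms. Let the observation at a site be the sum of those logarithms. This is admissible in (4) for constants $q$ and $b$ independent of $L$.

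**Step 5: verification.** In the marginal likelihood, bring all averages over $s$ outside the sum over spins. For fixed signs, that sum factors over tubes, and Lemma 4 applies to every tube. Since $\psi>0$, replacing each tube by its one-bit expression changes the evidence by at most $\log2$ per tube.

Now average over $s$ using (9). Each public constraint contributes $g(a)^W$, so violating it costs $\tau=-W\log(1-\alpha)$. By (8), each secret constraint contributes a public constant times $(3/5)^{W\mathbf 1\{o\ne Y\}}$, so violating it costs at least $\tau$.

After public constants are removed, the largest term in the sum over $a$ is therefore $e^{-\tau\operatorname{opt}\Phi}$. There are two values of $a$ per tube, which proves (a).

An observation depends on the secrets through only $O(1)$ array entries. Simulate each array by Lemma 5, and query an unexposed secret only after $\lfloor cLW\rfloor$ entries of its array have been requested. This proves (b). $\square$

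## D PROOF OF THEOREM 2

Let $Q$ be the worst-case cost of an algorithm with accuracy $\varepsilon$.

For $d=1$, take $b\ge2$ in (4). Let each observation be the constant function with value $\xi\in\{0,1\}$, drawn as in Lemma 1 with one level and one site per region. The target is a constant plus the average of these bits. Since $n\ge\varepsilon^{-2}$, the algorithm estimates $\theta$ with root mean squared error at most $2\varepsilon$. Lemma 1 with $n_1=1$ gives $Q+1\ge1/(52\varepsilon^2)$.

For $d\ge2$, take the model from Proposition 1 with $D=\max(D_0,4)$ and $\eta=\delta/4$. This fixes the model.

### D.1 A Common Reduction

In both remaining cases we construct a fitting system with $m\asymp L^{d-1}/W$ secret bits per cell, where $m$ is at least a fixed power of $1/\varepsilon$. The secrets are generated from a vector $\xi$, and we verify two properties.

- **(i)** The evidence per site of a region is within $\varepsilon$ of a public constant plus $\sum_jc_j\xi_j$.
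- **(ii)** The secrecy hypothesis of Lemma 1 holds with thresholds $n_j$, provided no cell has more than $\delta m/2$ exposed bits.

Fill the smallest dyadic cube that contains at least $\sum_jc_j^2/\varepsilon^2$ regions, drawing their vectors $\xi$ as in Lemma 1. In both constructions this cube has side at most $\varepsilon^{-2}$. Repeat the data periodically to fill $\Lambda$. The repetition changes neither the evidence per site nor the available information.

By (i), the algorithm estimates $\sum_jc_j\theta_j$ with root mean squared error at most $3\varepsilon$. Simulate it using Proposition 1(b).

By Hoeffding's inequality and a union bound, with probability at least $1/2$ no cell has more than $\delta m/2$ exposed bits. This event is independent of $\theta$, $\xi$ and the secrets. Conditioning on it at most doubles the cost and the mean squared error. Lemma 1 now gives
$$
\frac{2CQ}{LW}+\sum_jn_j\ge\frac1{234\,\varepsilon^2}\Big(\sum_j|c_j|\sqrt{n_j}\Big)^2. \tag{10}
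$$

### D.2 Dimension at Least Three

Let $m=\lfloor c_0L^{d-1}/W\rfloor$. Fix a balanced vector $y\in\mathbb F_2^m$ and take $H$ from Lemma 2. The system consists of the $m$ equations
$$
Ha=Y,\qquad Y=Ha^*+\xi_1y,
$$
where $a^*$ is uniform.

Its optimum is $\xi_1\operatorname{dist}(y,\operatorname{Im}H)$, and this distance lies between $m/6$ and $m$. By Proposition 1(a), the coefficient of $\xi_1$ in the evidence per site satisfies
$$
|c_1|\asymp\tau m/L^d\asymp1/L.
$$
Choose $L\asymp1/\varepsilon$ so that $|c_1|\ge100\varepsilon$. The error per site is $O(1/(LW))=o(\varepsilon)$, so (i) holds.

Any at most $\delta m$ entries of $Y$ are jointly uniform, whatever the value of $\xi_1$. Hence (ii) holds with $n_1=\delta m/2$. Inequality (10) yields
$$
Q=\Omega(mLW)=\Omega(L^d)=\Omega(\varepsilon^{-d}).
$$

### D.3 Dimension Two

Let $J=\lfloor\kappa\log_2(1/\varepsilon)\rfloor$, where $\kappa>0$ is a small constant. Choose powers of two $L$ and $m$ such that $L2^J\asymp1/\varepsilon$ and $m\asymp L/W$, with $mW/L$ a sufficiently small constant. By taking $\kappa$ small, we can make $m$ and $W$ exceed any prescribed fixed power of $2^J$. A region is a $2^J\times2^J$ array of cells.

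**Labels.** Identify the cells with distinct nonzero elements of $\mathbb F_{2^{2J+1}}$. Put $t_j=4^j/32$ for $3\le j\le J$.

A *label* $P$ assigns a polynomial $P_B$ over this field to every dyadic square $B$ of cells with side $2^j\ge8$. We require $\deg P_B<t_j$ and $P_B(0)\in\{0,1\}$. Labels form an $\mathbb F_2$-vector space of dimension $2^{O(J)}$. For a cell $u$, define
$$
y_u(P)=(P_B(u))_{B\ni u},\qquad
f_u(P)=\sum_{B:\,u\in\operatorname{core}B}\frac{P_B(0)}{\operatorname{side}B},
$$
where the second expression is a real number.

The true label $P^*$ uses the secret sharing scheme of Shamir (1979). Its polynomials are independent and uniform, subject to $P_B^*(0)=\xi_j$ whenever $B$ has side $2^j$. Cores cover a quarter of the cells at each scale, so
$$
\sum_uf_u(P^*)=4^{J-1}\sum_{j=3}^J2^{-j}\xi_j. \tag{11}
$$

**Encodings.** Choose linear maps from labels, and from the possible values of $y_u$, into $\mathbb F_2^k$. Denote both by $\mathrm{Enc}$, and require every nonzero input to have a balanced image. By Hoeffding's inequality, random linear maps have this property for a suitable power of two $k=2^{O(J)}$. We take $k\ge2^{J+6}$.

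Let $r_u(P)\in\{0,1\}^k$ consist of $kf_u(P)/64$ ones followed by zeros. Put
$$
w_u(P)=\big(\mathrm{Enc}\,P,\ \mathrm{Enc}\,y_u(P),\ r_u(P)\big).
$$
The set $\mathcal A_u$ of these words is recognized by a circuit of size $2^{O(J)}$, which decodes $P$ linearly and recomputes the word.

A bar over a $k$-bit word denotes its repetition $m/k$ times. Apply Lemma 2 to the $2^{O(J^2)}$ balanced vectors $\overline{\mathrm{Enc}\,y}$ with $y\ne0$, and let $H$ be the resulting matrix. The secret bits of cell $u$ are
$$
Y_u=Ha_u^*+\overline{\mathrm{Enc}\,y_u(P^*)},
$$
where the vectors $a_u^*$ are independent and uniform.

**The system.** Cell $u$ has variables $w_u=(e_u,g_u,r_u)\in\{0,1\}^{3k}$, a vector $a_u$, and auxiliary bits. There are four kinds of constraints.

1. The assignment tester for $w_u\in\mathcal A_u$, repeated until there are at least $18m/\rho$ constraints.
2. The $m$ equations $\bar e_u=\bar e_v$, for each pair of adjacent cells.
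3. The $m$ secret equations $Ha_u+\bar g_u=Y_u$.
4. The $m$ equations $\bar r_u=0$.

Each cell has $O(m)$ constraints, so the system fits.

**Lemma 6.** *The optimum of this system is $\frac m{64}\sum_uf_u(P^*)$.*

*Proof.* Taking $w_u=w_u(P^*)$ and $a_u=a_u^*$, with suitable auxiliary bits, violates only constraints of the fourth kind and attains this value.

Now consider any assignment. Let $w_u(P^u)$ be a word of $\mathcal A_u$ nearest to $w_u$, and let its distance from $w_u$ be $k\delta_u$. Call $u$ *bad* if $y_u(P^u)\ne y_u(P^*)$. Divided by $m$, the numbers of violations of the four kinds are at least
$$
6\delta_u,\qquad
\tfrac13\mathbf 1\{P^u\ne P^v\}-\delta_u-\delta_v,\qquad
\tfrac16\mathbf 1\{u\text{ bad}\}-\delta_u,\qquad
\tfrac1{64}f_u(P^u)-\delta_u.
$$
These bounds follow, respectively, from the tester, the balance of $\mathrm{Enc}$, Lemma 2, and the definition of $r_u(P)$.

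Let $E_1$ count adjacent pairs with different labels, and let $E_2$ count bad cells. Each $\delta_u$ is subtracted at most six times. The total number of violations, divided by $m$, is thus at least
$$
\frac1{64}\sum_uf_u(P^u)+\frac{E_1}3+\frac{E_2}6. \tag{12}
$$

Make each bad cell a class by itself, and group the remaining cells by label. At most $E_1+4E_2$ adjacent pairs lie in different classes.

Suppose that $u\in B$ and $P_B^u(0)\ne P_B^*(0)$, where $B$ has side $2^j$. Then the class of $u$ is sparse in $B$. This is immediate if $u$ is bad. Otherwise, every cell of that class in $B$ is a root of the nonzero polynomial $P_B^u-P_B^*$, which has fewer than $t_j=|B|/32$ roots.

Lemma 3 therefore gives
$$
\sum_u\big(f_u(P^*)-f_u(P^u)\big)\le2E_1+8E_2.
$$
Substituting this into (12) proves the lemma, since $1/32<1/3$ and $1/8<1/6$. $\square$

**Property (i).** By Lemma 6, (11) and Proposition 1(a), the coefficients in the evidence per site are
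$$
c_j=-\frac{\tau m}{256L^2}\,2^{-j},\qquad\text{so that}\qquad|c_j|\asymp\frac1{2^jL}.
$$
The error per site is $O(1/(LW))$. This is $o(\varepsilon)$ because $W\ge4^J$.

**Property (ii).** Put $n_j=\delta mt_j/2$. Fix fewer than $n_j$ secret bits in addition to the exposed ones. Fewer than $t_j$ cells then show more than $\delta m$ bits.

In every other cell, the visible bits are uniform and independent of $P^*$ and of the other cells, by Lemma 2. The exceptional cells involve at most $t_j-1$ evaluations of each polynomial. For a square of side at least $2^j$, these evaluations are jointly uniform whatever the constant term. The law of the visible bits therefore does not depend on $\xi_j,\dots,\xi_J$.

**Conclusion.** We have $LWn_j\asymp4^jL^2$. Hence $|c_j|\sqrt{LWn_j}\asymp1$ at each of the $J-2$ scales, while $LW\sum_jn_j=O(\varepsilon^{-2})$. Multiplying (10) by $LW$ gives
$$
Q+O(\varepsilon^{-2})=\Omega(J^2\varepsilon^{-2}).
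$$
Since $J\asymp\log(1/\varepsilon)$, this completes the proof of Theorem 2. $\square$

## E PROOF OF THEOREM 3

Let $\sigma_v$ be the first spin of $z_v$, and put $p_\theta(z_v)\propto e^{\theta\sigma_v}$. The score is bounded by $2$. At $\theta=0$, the derivative of the evidence is $\sum_v\mathbb E[\sigma_v\mid x]$.

Let the data $x^0$ prescribe the nearest-neighbor Ising interaction on $\Lambda$ with coupling $K$. Let $x^u$ add the term $\sigma_u$ to the observation at $u$. These data are admissible in (4) when $b\ge2dK+2$, which we may assume in Proposition 1.

For $x^0$, the derivative is zero by symmetry. Any two sites are joined by at most $d$ axis-parallel moves, each lying in a planar square. Hence (6) and Griffiths' inequalities give $\langle\sigma_u\sigma_v\rangle\ge2^{-d}$. For $x^u$, the derivative is therefore
$$
\tanh(1)\sum_{v\in\Lambda}\langle\sigma_u\sigma_v\rangle\ge2^{-d-1}N.
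$$

By Chebyshev's inequality, an algorithm with accuracy $2^{-d-4}$ distinguishes $x^0$ from $x^u$ with error probability at most $1/16$ on each. Its runs on these two inputs agree until it reads site $u$. On $x^0$, it must thus read each site with probability at least $7/8$, and its cost is at least $7N/8$. $\square$
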